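# Multi-View Decision Processes without Commitment: The Price of a Small Disagreement

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a helper AI and a human who share a reward function, observe each other's actions, and disagree by at most $\epsilon$ about the transitions of a finite discounted Markov model with effective horizon $H$. If the helper can commit to a policy, the utility lost is known to be $O(\epsilon H^2)$. We show that no such bound holds for exact equilibria without commitment. For every $\epsilon>0$, three actions and $O(\log H)$ states suffice to make the joint optimum $H-O(\log H)$ while every Nash equilibrium earns at most $1$.

We then characterize the worst case. Up to an additive error that vanishes with $\epsilon$, the best subgame perfect equilibrium retains a fraction $\prod_s\kappa_{m_s}$ of the optimum, where $m_s$ is the number of helper actions at state $s$. No larger fraction can be guaranteed. The constants are $\kappa_1=\kappa_2=1$, $\kappa_3=2/3$, $\kappa_4=1/2$, and $\kappa_m=2^{-\Theta(m)}$. Finally, for $H\ge4$ and $\epsilon\le H^{-2}$, we show that the worst-case loss of the backwards induction algorithm proposed for this problem is $\Theta(\epsilon H^3)$.

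## 1 Introduction.

Schelling [1960] built his account of bargaining on the paradox that

> *the power to constrain an adversary may depend on the power to bind oneself.*

One might expect partners to have little need of this power. Consider a car driven jointly by a human and an AI. Both want to arrive safely, and their estimates of the accident risk agree to many decimal places. It is natural to guess that some stable way of sharing control is then nearly optimal. This guess is wrong, and we determine by how much.

Dimitrakakis et al. [2017] model such situations as *multi-view decision processes* (MVDPs). A helper $\mathscr P_1$ knows the true transition kernel $\mu_1$, while a human $\mathscr P_2$ believes in a kernel $\mu_2$. Let $\epsilon$ bound the distance between the kernels, let $H=1/(1-\gamma)$, and let $\bar u$ be the jointly optimal utility. Their Lemma 4 shows that a helper who commits to its half of the jointly optimal policy obtains at least

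$$\bar u-2\epsilon H^2. \tag{1.1}$$

They also give a backwards induction algorithm, which they describe as approximately optimal, and they leave the case of no commitment open.

We show how far (1.1) extends. Without commitment, an arbitrarily small disagreement can cost almost all of the utility, even at the best equilibrium. As $\epsilon\to0$, the worst case has an exact description: each state multiplies the achievable utility by a constant determined by its number of helper actions. A state is charged only once, however often it is visited, so the guaranteed fraction does not depend on the discount factor. The constant equals $1$ for two actions, drops to $2/3$ at three, and then decays exponentially.

A bound linear in $\epsilon$ does survive when the helper has two actions, and in *intervention games*, where the human may override the helper at a cost. For $S$ states it is $O(\epsilon H^2\min\{S,H\})$. We give a matching example for $H\ge4$ and $\epsilon\le H^{-2}$. The same example shows that backwards induction, which uses the human's model, can lose a factor $\Omega(H)$ more than the policy in (1.1), which ignores it.

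### 1.1 Related work

The closest quantitative results concern *near-potential games* [Candogan et al., 2013] and *Markov $\alpha$-potential games* [Guo et al., 2023], which include perturbed team games. In these games a maximizer of the potential is an approximate equilibrium. Likewise, the joint optimum of an MVDP is an $\epsilon H^2$-equilibrium. Our question is how much utility an exact equilibrium retains, that is, the *price of stability* [Anshelevich et al., 2008].

The qualitative fragility of equilibria is well understood. Carbonell-Nicolau and McLean [2014] show that generic potential games have essential equilibria, which survive small payoff perturbations. Our examples therefore rely on near-ties. Components of index zero can be removed by perturbing an equivalent game [Govindan and Wilson, 2005], and Demichelis and Ritzberger [2003] relate the index of a dynamically stable component to its Euler characteristic. Our smallest gadget is a version of the cyclic game of Shapley [1964], and we do not claim its fragility as new. Our contributions are the matching guarantees, the dependence on the number of actions, and the product formula.

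We also use trigger strategies [Friedman, 1971], the unravelling of the centipede game [Rosenthal, 1981], and the standard fact that finitely repeated games unravel when equilibrium payoffs equal security levels. The folk theorem of Dutta [1995] concerns patient players and requires further conditions on the game. Our guarantee holds at every discount factor and for every transition structure.

**Paper organization.** Section 2 gives the setting and bounds the one-shot constants. Section 3 treats sequential play without commitment, and Section 4 treats intervention games and backwards induction. Section 5 concludes. The longer proofs are in Appendix A.

## 2 The Setting and Basic Properties

**Definition 1** ($\epsilon$-MVDP). *An MVDP has a set $\mathcal S$ of $S$ states, finite action sets for both agents, a starting distribution $\sigma$, kernels $\mu_1,\mu_2$, a common reward $\rho(s,\boldsymbol a)\in[0,1]$, and a discount factor $\gamma\in(0,1)$. It is an $\epsilon$-MVDP if*

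$$\|\mu_1(\cdot\mid s,\boldsymbol a)-\mu_2(\cdot\mid s,\boldsymbol a)\|_1\le\epsilon\qquad\text{for all states } s \text{ and joint actions } \boldsymbol a.$$

We let action sets depend on the state, and write $m_s$ for the number of helper actions at $s$. Policies may depend on all past states and joint actions, and the agents randomize independently. Unless stated otherwise, the horizon is infinite.

For a joint policy $\boldsymbol\pi$, let $V_i^{\boldsymbol\pi}(s)\in[0,H]$ be the expected discounted reward from $s$ under $\mu_i$, and let $u_i(\boldsymbol\pi)$ be its mean under $\sigma$. Thus $u_1$ is the true utility. The jointly optimal values are $\bar V(s)=\max_{\boldsymbol\pi}V_1^{\boldsymbol\pi}(s)$ and $\bar u=\max_{\boldsymbol\pi}u_1(\boldsymbol\pi)$.

Our first lemma is the simulation lemma [Kearns and Singh, 2002].

**Lemma 1.** *In an $\epsilon$-MVDP, every joint policy satisfies $|V_1^{\boldsymbol\pi}(s)-V_2^{\boldsymbol\pi}(s)|\le d\triangleq\epsilon H^2/2$. The same holds for a finite horizon.*

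*Proof.* Couple the two processes so that they have separated after $t$ transitions with probability at most $t\epsilon/2$. Then use $\sum_t t\gamma^t\le H^2$. □

### 2.1 Equilibrium setting

**Definition 2** (Equilibrium). *A joint policy is a Nash equilibrium if neither agent $i$ can increase $u_i$ by changing its own policy. It is a subgame perfect equilibrium (SPE) if its continuation after every history is a Nash equilibrium.*

**Lemma 2.** *For every state $s$, there is an SPE $\boldsymbol\pi^s$ from $s$ that maximizes $V_1(s)$ among all SPEs from $s$.*

*Proof.* The existence argument of Fink [1964] applies with two kernels. Against a stationary policy, agent $i$ faces an MDP under $\mu_i$, whose optimal action values are continuous in that policy. The stationary best responses therefore form a nonempty, convex-valued correspondence with closed graph. A Kakutani fixed point is an SPE.

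Because of discounting, payoffs are continuous in the product topology on policies. The set of SPEs is thus compact, and the maximum is attained. □

### 2.2 One-shot games

A *$\delta$-game* is a bimatrix game $(A,B)$ with entries in $[0,1]$ and $\max_{ij}|A_{ij}-B_{ij}|\le\delta$. The helper chooses the row and receives $A$. The *value* of an equilibrium $(x,y)$ is $x^\top Ay$.

**Definition 3** (Retention constant). *Let $\kappa_m$ be the largest $\kappa\in[0,1]$ with the following property. For every $\eta>0$ there is a $\delta>0$ such that every $\delta$-game with $m$ rows, and any number of columns, has an equilibrium of value at least $\kappa\max A-\eta$.*

The set of such $\kappa$ is closed, so a largest one exists. Repeating rows shows that $\kappa_m$ is nonincreasing in $m$. Let $F_1=F_2=1,\ F_3=2,\dots$ be the Fibonacci numbers.

**Theorem 1.** *We have $\kappa_1=\kappa_2=1$, $\kappa_3=2/3$, $\kappa_4=1/2$, and*

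$$\frac1{F_m}\le\kappa_m\le2^{-\lfloor(m-1)/3\rfloor}\qquad\text{for all } m. \tag{2.1}$$

*Moreover, every $\delta$-game with $m$ rows has an equilibrium of value at least $\max A/F_m-2m\delta$.*

The lower bound adds rows one at a time, and shows that each new row can share a mixture of columns with some of the old ones. The upper bound nests cyclic games inside one another. The smallest cyclic game is, for $0<\theta\le1/4$,

$$A=\begin{pmatrix}1&1-\theta&0\\0&1&1-\theta\\1-\theta&0&1\end{pmatrix},\qquad B=A-2\theta I. \tag{2.2}$$

Here the agents disagree only about which of two nearly perfect outcomes is better. Yet the only equilibrium is uniform play, which fails a third of the time.

## 3 Optimality without Commitment

One-shot games become MVDPs when we read their payoffs as probabilities of avoiding an accident.

**Definition 4** (Chain). *The chain of games $(A^j,B^j)$, $j=1,\dots,n$, starts at state $1$. At state $j\le n$, the joint action $\boldsymbol a$ leads to state $j+1$ with probability $A^j(\boldsymbol a)$ under $\mu_1$ and $B^j(\boldsymbol a)$ under $\mu_2$. Otherwise it leads to a failure state. The failure state and state $n+1$ are absorbing and offer no choices. The reward is $1$ at state $n+1$ and $0$ elsewhere.*

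A chain of $(\epsilon/2)$-games is an $\epsilon$-MVDP. If $\max A^j=1$ for all $j$, then $\bar u=\gamma^nH$.

**Theorem 2** (No guarantee without commitment). *For all $\gamma$, $\epsilon>0$ and $n\ge1$, there is an $\epsilon$-MVDP with $n+2$ states and at most three actions per agent in which $\bar u=\gamma^nH$ and every Nash equilibrium has $u_1\le(2/3)^n\bar u$. With $3k+1$ actions per agent, $k\ge1$, the factor can be replaced by $2^{-kn}$.*

**Corollary 1.** *For all $\gamma$ and $\epsilon>0$, let $n=\lceil\log_{3/2}H\rceil$. There is an $\epsilon$-MVDP with $n+2$ states and at most three actions per agent in which $\bar u\ge H-n$ and every Nash equilibrium has $u_1\le1$.*

*Proof.* Use Theorem 2, together with $\gamma^n\ge1-n/H$ and $(2/3)^nH\le1$. □

In this example the human's only error is a slight overestimate of some accident probabilities. By (1.1), a helper who could commit would lose at most $2\epsilon H^2$.

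Theorem 2 pays a constant factor at every state. Our main result shows that this is the worst that can happen, even in processes with cycles.

**Theorem 3** (The exact price). *Fix $\gamma\in(0,1)$ and $\zeta>0$.*

*(a) For all $S$ and $m$ there is an $\epsilon>0$ such that every $\epsilon$-MVDP with discount $\gamma$, $S$ states and all $m_s\le m$ has an SPE with*

$$u_1\ge\bar u\prod_{s\in\mathcal S}\kappa_{m_s}-\zeta .$$

*(b) For all $m_1,\dots,m_n$ and every $\epsilon>0$, there is a chain that is an $\epsilon$-MVDP, has $m_j$ helper actions at state $j$ and $\bar u=\gamma^nH$, and in which every SPE has*

$$u_1\le\bar u\Big(\prod_{j=1}^n\kappa_{m_j}+\zeta\Big).$$

Part (a) requires memory. Take one state with reward $1$ at which (2.2) is played, where success returns to that state and failure is absorbing with reward $0$. In a stationary equilibrium, each agent's stage payoffs are a positive affine transformation of those in (2.2). Play is therefore uniform, and $u_1\le3$. In contrast, Theorem 3(a) gives an SPE worth at least $2H/3-\zeta$ when $\theta$ is small.

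To prove (a), we use the *best* equilibria as punishments. Let $h_i(s)=V_i^{\boldsymbol\pi^s}(s)$, with $\boldsymbol\pi^s$ as in Lemma 2, and define the *stage game* at $s$ by

$$Q_i(s,\boldsymbol a)=\rho(s,\boldsymbol a)+\gamma\sum_{s'}\mu_i(s'\mid s,\boldsymbol a)\,h_i(s'). \tag{3.1}$$

Both quantities evaluate the same joint policy, so $|Q_1-Q_2|\le d$ by Lemma 1.

**Lemma 3.** *Let $\lambda_s\in[0,1]$ and $\eta\ge0$. Suppose that each stage game has an equilibrium of value at least $\lambda_s\max_{\boldsymbol a}Q_1(s,\boldsymbol a)-\eta$. Then, at every state,*

$$h_1\ge\bar V\prod_s\lambda_s-S(2d+\eta).$$

*If all $\lambda_s=1$, then also $h_1\ge\bar V-\eta H$.*

The idea is that either the punishment enforces optimal play, or some state offers a tempting deviation. A tempting deviation shows that the best equilibrium at that state is already good. We then stop enforcing anything at that state, pay its factor once, and repeat.

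## 4 Intervention Games and Backwards Induction

An *intervention game* [Dimitrakakis et al., 2017, Def. 7] is built from an MDP. The helper proposes an action. The human either plays a null action $a^0$, or substitutes an action of her own at a cost $c(s)>0$ to the common reward. These games avoid the collapse of Section 3.

We also consider the *backwards induction* algorithm of that paper, with horizon $T$. At each state and time, it forms $Q_1$ and $Q_2$ from the values of the continuation already constructed. It then chooses a helper action, together with a best reply under $Q_2$, to maximize $Q_1$. The helper action is pure in one version and mixed in the other. We measure its loss against the $T$-step joint optimum.

**Theorem 4** (Upper bounds). *Consider an $\epsilon$-MVDP.*

*(a) If all $m_s\le2$, or if it is an intervention game, some SPE has $u_1\ge\bar u-3\epsilon H^2\min\{S,H\}$.*

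*(b) Both versions of backwards induction lose at most $\epsilon H^3$.*

*Proof.* (a) With at most two rows, Theorem 1 lets us apply Lemma 3 with $\lambda_s=1$ and $\eta=4d$.

In an intervention game, $Q_1$ depends on the row only in column $a^0$. The row that is best in this column is thus weakly dominant, and it contains $\max Q_1$. Together with the human's best reply, it forms an equilibrium of value at least $\max Q_1-2d$. Lemma 3 applies again.

(b) Lemma 1 gives $|Q_1-Q_2|\le d$ at every step. A row containing $\max Q_1$, with the human's best reply, is a feasible choice worth at least $\max Q_1-2d$. The discounted sum of these errors is at most $2dH=\epsilon H^3$. □

**Theorem 5** (Matching example). *Let $H\ge4$, $0<\epsilon\le H^{-2}$, and let $k$ be an integer with $1\le k\le H/2$. There is an intervention game with state-dependent costs, $2k+3$ states and two helper actions, which is an $\epsilon$-MVDP whose kernels differ at only one state, such that:*

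1. *every SPE loses at least $k\epsilon H^2/33$;*
2. *both versions of backwards induction lose at least $k\epsilon H^2/33$ for all sufficiently large $T$.*

Taking $\epsilon=H^{-2}$ and $k=\lfloor H/2\rfloor$, backwards induction loses a constant fraction of the range $H$. On the same instance, the policy in (1.1) loses at most $2$. The algorithm in effect commits for only one step at a time, and so the same disagreement is charged at many successive decisions.

## 5 Conclusion

The guarantee (1.1) depends on commitment. The one-step commitment of backwards induction can cost an additional factor of order $H$. With no commitment, the worst-case retained fraction as $\epsilon\to0$ is $\prod_s\kappa_{m_s}$, and the discontinuity begins at exactly three helper actions.

These results concern exact equilibria with independent randomization, and the examples use near-ties. We have not determined $\kappa_m$ for $m\ge5$. Theorem 1 places the exponential growth rate of $1/\kappa_m$ between $2^{1/3}$ and the golden ratio, and finding it remains open.

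## A Collected Proofs

We begin with the guarantees in Theorem 1. Fix a $\delta$-game and put $M=\max A$. For a nonempty set $R$ of rows, define

$$v(R)=\max_y\min_{i\in R}(Ay)_i ,$$

where $y$ ranges over mixed columns. Enlarging $R$ cannot increase $v(R)$.

**Lemma 4.** *(a) Let $p,q>0$ and $e\ge0$. If $v(R)\ge M/p-e$ and $v(R')\ge M/q-e$, then $v(R\cup R')\ge M/(p+q)-e$.*

*(b) Take an equilibrium of the game restricted to the rows $R$, and let $X\subseteq R$ be the helper's support. Its value is at least $v(X)-2\delta\ge v(R)-2\delta$. If it is not an equilibrium of the whole game, then $v(X\cup\{i\})\ge v(X)-2\delta$ for some row $i\notin R$.*

*Proof.* (a) Mix the two maximizers with weights $p/(p+q)$ and $q/(p+q)$, and use $A\ge0$.

(b) Let $(x,y)$ be the equilibrium, let $w$ be its value, and let $y'$ attain $v(X)$. Then

$$w\ge x^\top By-\delta\ge x^\top By'-\delta\ge x^\top Ay'-2\delta\ge v(X)-2\delta .$$

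Every row of $X$ earns $w$ against $y$. If $(x,y)$ is not an equilibrium of the whole game, some row $i\notin R$ earns more. Hence $v(X\cup\{i\})\ge w$. □

*Proof of Theorem 1, lower bounds.* We build sets $R_k=\{i_1,\dots,i_k\}$ with

$$v(R_k)\ge M/F_k-2(k-1)\delta. \tag{A.1}$$

Let $i_1$ be a row containing $M$. Given $R_k$, apply Lemma 4(b). If the restricted equilibrium is an equilibrium of the whole game, its value is at least $M/F_k-2k\delta\ge M/F_m-2m\delta$, and we are done. This must happen by $k=m$.

Otherwise we obtain $X\subseteq R_k$ and a new row $i_{k+1}$. Put $Y=X\cup\{i_{k+1}\}$, so that $v(Y)\ge v(X)-2\delta$. For $k=1$ we have $Y=R_2$, which gives (A.1). For $k\ge2$ there are two cases.

- If $i_k\in X$, then $R_{k+1}=Y\cup R_{k-1}$ and $v(Y)\ge v(R_k)-2\delta$.
- If $i_k\notin X$, then $R_{k+1}=Y\cup R_k$ and $v(Y)\ge v(R_{k-1})-2\delta$.

In both cases Lemma 4(a) applies with $\{p,q\}=\{F_k,F_{k-1}\}$ and $e=2k\delta$, and gives (A.1) for $k+1$. This proves the last assertion of the theorem. It follows that $\kappa_m\ge1/F_m$ and $\kappa_1=\kappa_2=1$.

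Now let $m\in\{3,4\}$. We find an equilibrium of value at least $2M/m-O(\delta)$, with an absolute implied constant. By Lemma 4(b), it suffices to find such an equilibrium directly or to show that $v(\text{all rows})\ge2M/m-O(\delta)$.

Limits of equilibria are equilibria. So, after perturbing $B$, we may assume that the human has a unique best reply $j(i)$ to each row $i$. Let $f(i)$ be a best reply of the helper to $j(i)$. Then

$$A_{f(i),j(i)}\ge A_{i,j(i)}\ge\max_jA_{ij}-2\delta .$$

Iterating $f$ from a row containing $M$ leads to a cycle $C$ of length $\ell\le m$. For every $i\in C$, both $A_{i,j(i)}$ and $A_{f(i),j(i)}$ are at least $M-8\delta$. If $\ell=1$, we have a pure equilibrium of at least that value. If $\ell\ge2$, averaging the columns $j(i)$ over $i\in C$ gives $v(C)\ge2M/\ell-8\delta$. This settles $\ell=m$, and two cases remain.

*Case $\ell=2$.* Take an equilibrium restricted to $C$. If its support is a single row $i$, the human plays $j(i)$. Since $C$ contains the best reply $f(i)$, this is an equilibrium of the whole game. Thus Lemma 4(b) gives either an equilibrium of value at least $M-O(\delta)$, or a three-row set $R$ with $v(R)\ge M-O(\delta)$. This settles $m=3$.

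For $m=4$, apply Lemma 4(b) to $R$. Either we get an equilibrium of value at least $M-O(\delta)$, or the last row lies in a set $R'$ with $v(R')\ge M-O(\delta)$. In the latter case Lemma 4(a) gives $v(\text{all rows})\ge M/2-O(\delta)$.

*Case $\ell=3$, $m=4$.* Apply Lemma 4(b) to $C$. Unless we obtain an equilibrium of value at least $2M/3-O(\delta)$, the last row $i$ satisfies $v(X\cup\{i\})\ge v(X)-2\delta$ for some nonempty $X\subseteq C$. If $X=C$, we are done. Otherwise each of $X$ and $C\setminus X$ lies in a pair $\{i',f(i')\}$ with $i'\in C$, and so has $v\ge M-8\delta$. Lemma 4(a), applied to $X\cup\{i\}$ and $C\setminus X$, finishes the proof. □

For the examples, call a bimatrix game *rigid* if it has exactly one equilibrium, this equilibrium is completely mixed, and each agent has a *securing* strategy that earns at least its equilibrium payoff against every opponent.

For $\ell\ge3$ and $0<\theta\le1/4$, let $C_\ell(\theta)$ have rows and columns indexed by $\mathbb Z_\ell$, with

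$$A_{ii}=1,\qquad B_{ii}=1-2\theta,\qquad A_{i,i+1}=B_{i,i+1}=1-\theta,$$

and all other entries zero. The game (2.2) is $C_3(\theta)$.

**Lemma 5.** *$C_\ell(\theta)$ is rigid, with equilibrium payoffs $(2-\theta)/\ell$ and $(2-3\theta)/\ell$.*

*Proof.* Let $(x,y)$ be an equilibrium. Both best-reply payoffs are positive.

Row $i$ earns $y_i+(1-\theta)y_{i+1}$. If $y_i=0$, this is either zero or less than what row $i+1$ earns. So $x_i>0$ implies $y_i>0$.

Column $j$ earns $(1-2\theta)x_j+(1-\theta)x_{j-1}$. If $x_{j-1}=0$, this is either zero or less than what column $j+1$ earns. So $y_j>0$ implies $x_{j-1}>0$.

Both supports are therefore full, and indifference gives

$$y_i-\tfrac1\ell=-(1-\theta)\big(y_{i+1}-\tfrac1\ell\big),\qquad x_{j-1}-\tfrac1\ell=-\tfrac{1-2\theta}{1-\theta}\big(x_j-\tfrac1\ell\big).$$

Going once around the cycle shows that $x$ and $y$ are uniform. Each matrix has constant row and column sums, so uniform play is securing. □

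**Lemma 6.** *Let $G$ and $G'$ be rigid, and suppose that cell $(0,0)$ of $G$ holds the equilibrium payoffs of $G'$. Replace row $0$ of $G$ by one copy for each row of $G'$, do the same for column $0$, and fill the resulting block with $G'$. The new game is rigid and has the equilibrium payoffs of $G$.*

*Proof.* Write $G=(A,B)$ and $G'=(A',B')$. Describe a mixed strategy by an outer strategy $x$ in $G$ and a conditional inner strategy $x'$ in $G'$. The helper's payoff is

$$x^\top Ay+x_0y_0\,(x'^\top A'y'-A_{00}),$$

and the human's is analogous.

Consider an equilibrium. If $x_0y_0>0$, then $(x',y')$ is an equilibrium of $G'$. So the second term vanishes for both agents, whether or not $x_0y_0>0$. An agent who changes its outer strategy can keep its second term nonnegative by using a securing inner strategy. Hence $(x,y)$ is the equilibrium of $G$.

It follows that $x_0y_0>0$, and that $(x',y')$ is the equilibrium of $G'$. The equilibrium is thus unique and completely mixed. Combining the outer and inner securing strategies gives a securing strategy. □

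*Proof of Theorem 1, upper bounds.* Letting $\theta\to0$ in Lemma 5 gives $\kappa_3\le2/3$ and $\kappa_4\le1/2$.

Let $G_0$ be the $1\times1$ game with payoffs $(1,1-2\theta)$. Given $G_k$ with equilibrium payoffs $(\alpha_k,\beta_k)$, multiply the two matrices of $C_4(\theta)$ by $\alpha_k$ and $\beta_k/(1-2\theta)$ respectively. Substitute $G_k$ into cell $(0,0)$ to obtain $G_{k+1}$. By Lemma 6, $G_k$ is a rigid game with $3k+1$ rows and columns, and

$$\alpha_k=\Big(\frac{2-\theta}4\Big)^k,\qquad\beta_k=(1-2\theta)\Big(\frac{2-3\theta}{4-8\theta}\Big)^k .$$

Its entries lie in $[0,1]$, its helper matrix has maximum $1$, and its two matrices have the same zero entries. For fixed $k$, the two matrices have the same limit as $\theta\to0$. Hence $\kappa_{3k+1}\le2^{-k}$, and monotonicity gives (2.1). □

*Proof of Theorem 2.* Take the chain of $n$ copies of $C_3(\theta)$, or of $G_k$, with $\theta$ small enough to make it an $(\epsilon/2)$-game. Call this game $(A,B)$ and its equilibrium payoffs $(\alpha,\beta)$. Put

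$$w_{1,j}=H(\gamma\alpha)^{n+1-j},\qquad w_{2,j}=H(\gamma\beta)^{n+1-j}.$$

By always playing its securing strategy, agent $i$ gets at least $w_{i,j}$ from state $j$. We show by downward induction that it gets exactly $w_{i,j}$ in every Nash equilibrium from $j$. This is clear for $j=n+1$.

Let $(x,y)$ be the first move of a Nash equilibrium from $j\le n$. Consider a joint action in its support with nonzero entries. This action, followed by state $j+1$, has positive probability under both models. The continuation must therefore be a Nash equilibrium. By induction, the agents' payoffs are $\gamma w_{1,j+1}\,x^\top Ay$ and $\gamma w_{2,j+1}\,x^\top By$.

By playing any $\tilde x$ and securing afterwards, the helper would get at least $\gamma w_{1,j+1}\,\tilde x^\top Ay$. The same argument applies to the human. So $(x,y)$ is the equilibrium of $(A,B)$, which completes the induction.

Thus $u_1=\alpha^n\bar u$, where $\alpha\le2/3$ or $\alpha\le2^{-k}$ respectively. □

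*Proof of Lemma 3.* Playing an equilibrium of the stage game at $s$, and then $\boldsymbol\pi^{s'}$ from the next state $s'$, is an SPE. Therefore

$$h_1(s)\ge\lambda_s\max_{\boldsymbol a}Q_1(s,\boldsymbol a)-\eta. \tag{A.2}$$

If all $\lambda_s=1$, iterating this Bellman inequality gives $h_1\ge\bar V-\eta H$.

For $Z\subseteq\mathcal S$, consider the MDP with joint actions and kernel $\mu_1$ that stops, with terminal payoff $h_1(s)$, as soon as its state $s$ lies in $Z$. Let $U_Z$ be its optimal value and let $\bar{\boldsymbol a}$ be an optimal deterministic stationary policy. Note that $U_\emptyset=\bar V$.

Define a joint policy $\boldsymbol\pi_Z$ for the original process as follows. The agents follow $\bar{\boldsymbol a}$ until the state lies in $Z$ or someone has deviated. They then switch permanently to $\boldsymbol\pi^s$, where $s$ is the current state. We have $V_1^{\boldsymbol\pi_Z}=U_Z$, and so $V_2^{\boldsymbol\pi_Z}\ge U_Z-d$ by Lemma 1.

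If $\boldsymbol\pi_Z$ is an SPE from every state, then $h_1\ge U_Z$. Otherwise, some one-step deviation is profitable, by the one-step deviation principle applied to each agent under its own model. Play after the switch is subgame perfect, so this deviation occurs before the switch, at a state $s\notin Z$. Thus $Q_i(s,\boldsymbol a)>V_i^{\boldsymbol\pi_Z}(s)$ for some $i$ and $\boldsymbol a$. For either value of $i$, this gives $Q_1(s,\boldsymbol a)\ge U_Z(s)-2d$. By (A.2),

$$h_1(s)\ge\lambda_sU_Z(s)-(2d+\eta). \tag{A.3}$$

From any starting state $z$, follow $\bar{\boldsymbol a}$ and split the payoff at the first visit to $s$. This gives $U_Z(z)=r+p\,U_Z(s)$. Here $r\ge0$, and $p\in[0,1]$ is the expected discount at that visit, counted as zero if the visit never occurs. The same policy is available when the process also stops at $s$. Hence, by (A.3),

$$U_{Z\cup\{s\}}(z)\ge r+p\,h_1(s)\ge\lambda_sU_Z(z)-(2d+\eta).$$

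Start from $Z=\emptyset$, and add such states until $\boldsymbol\pi_Z$ is an SPE from every state. This happens at the latest when $Z=\mathcal S$. No state is added twice, so at that point

$$h_1\ge U_Z\ge\bar V\prod_{s\in Z}\lambda_s-|Z|(2d+\eta)\ge\bar V\prod_{s\in\mathcal S}\lambda_s-S(2d+\eta).\qquad\square$$

*Proof of Theorem 3(a).* After division by $H$, each stage game is an $(\epsilon H/2)$-game. By Definition 3, for small enough $\epsilon$ the hypothesis of Lemma 3 holds with $\lambda_s=\kappa_{m_s}$ and $\eta=\zeta/(2S)$. Decrease $\epsilon$ further so that $2dS\le\zeta/2$. The required SPE plays $\boldsymbol\pi^s$ from the realized starting state $s$. □

For part (b), we need worst-case games whose equilibria all have almost the same payoffs. Otherwise, the choice among them could serve as a threat.

**Lemma 7.** *Let $\delta>0$, and let $\kappa'\in(\kappa_m,1]$ or $\kappa'=1$. There is a $\delta$-game with $m$ rows and $\max A=1$ in which every equilibrium gives the human exactly $\kappa'$.*

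*Proof.* For $\kappa'=1$, take all entries equal to $1$. Otherwise, by Definition 3 there is an $\eta>0$ with the following property. For every $\delta'>0$, some $\delta'$-game with $m$ rows has all equilibrium values below $\kappa'M-\eta$, where $M=\max A$. In particular, $M>\eta$.

The rescaled game $(A/M,\ B/(M+\delta'))$ is a $(2\delta'/\eta)$-game with the same equilibria, and their values are below $\kappa'-\eta$. Choose $\delta'$ so that $2\delta'/\eta\le\min\{\delta,\eta\}$. The human then gets less than $\kappa'$ in every equilibrium.

Append a column that pays $\kappa'$ to both agents. The human now gets at least $\kappa'$ in every equilibrium. An equilibrium giving her more would not use the new column. It would then be an equilibrium of the previous game, which is impossible. □

*Proof of Theorem 3(b).* Choose numbers $\kappa'_j>0$, admissible in Lemma 7 for $m_j$, such that $\prod_j\kappa'_j\le\prod_j\kappa_{m_j}+\zeta/2$. Put $w_{n+1}=H$ and $w_j=\gamma\kappa'_jw_{j+1}$.

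We prove the following claim by downward induction on $j$. For every $t>0$, the games at states $j,\dots,n$ can be chosen as $(\epsilon/2)$-games, each with $\max A=1$ and the required number of rows, so that both payoffs of every SPE from $j$ lie within $t$ of $w_j$. The case $j=n+1$ is trivial.

For $j\le n$, first choose the game $(A,B)$ at state $j$ from Lemma 7, with $\kappa'_j$ and $\delta=\min\{\epsilon/2,\ t/(3H)\}$. Both payoffs of each of its equilibria are within $\delta$ of $\kappa'_j$. By compactness, there is a $\xi>0$ such that both payoffs are within $2\delta$ of $\kappa'_j$ whenever neither agent can gain more than $\xi$ by deviating. Now choose the later games by induction, with tolerance

$$t'=\min\{t/3,\ \xi w_{j+1}/2\}.$$

The first move of an SPE from $j$ is an equilibrium of the game with entries $\gamma A(\boldsymbol a)b_1(\boldsymbol a)$ and $\gamma B(\boldsymbol a)b_2(\boldsymbol a)$. Here $b_i(\boldsymbol a)$ is agent $i$'s continuation payoff from $j+1$ after $\boldsymbol a$, which is within $t'$ of $w_{j+1}$. After division by $\gamma w_{j+1}$, this game is entrywise within $\xi/2$ of $(A,B)$. So neither agent can gain more than $\xi$ by deviating from the first move in $(A,B)$. Both SPE payoffs are therefore within $2\delta H+t'\le t$ of $w_j$, which proves the claim.

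Finally, $w_1=\bar u\prod_j\kappa'_j$. Apply the claim with $j=1$ and $t=\zeta\gamma^nH/2$. □

*Proof of Theorem 5.* Define

$$\Delta=\frac{\gamma\epsilon H^2/2}{1+\gamma\epsilon H/2},\qquad\tau=\frac{\gamma\Delta}6 .$$

Since $\gamma\ge3/4$ and $\epsilon H\le1/4$, we have $\epsilon H^2/3\le\Delta\le1/2$.

*The process.* The states are $0,1,\dots,2k$, together with two absorbing states, *safe* and *failed*. Play starts at $2k$. The reward is $1$ except at *failed*, where it is a small number $c>0$. Overriding costs $1$ at states $2,4,\dots,2k$ and costs $c$ elsewhere. All net rewards thus lie in $[0,1]$.

Under $\mu_1$, state $0$ is absorbing. Under $\mu_2$, it moves to *failed* with probability $\epsilon/2$ at each step and otherwise stays put. This is the only disagreement.

At state $j\ge1$, the action *continue* leads to $j-1$. For $1\le r\le k$, the action *stop* has the following effect.

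- At state $2r-1$, it leads to *failed* with probability $(r+1)\tau/H$, and otherwise to *safe*.
- At state $2r$, it leads to *failed* with probability $r\tau/H$, to state $0$ with probability $1/2$, and otherwise to *safe*.

These are valid probabilities, because $r+1<H$ and $\tau\le1/12$. Always continuing gives $\bar u=H$.

*The limiting losses.* Call $H-V_i$ the loss of agent $i$. In the limit $c\to0$, the two losses at state $0$ are $(0,\Delta)$. The losses from stopping are

$$\big(\gamma(r+1)\tau,\ \gamma(r+1)\tau\big)\ \text{ at }2r-1,\qquad\big(\gamma r\tau,\ \gamma(r\tau+\Delta/2)\big)\ \text{ at }2r. \tag{A.4}$$

We show by induction on $j$ that the losses from state $j\ge1$ converge to (A.4). For SPEs, the convergence is uniform as $c\to0$. For backwards induction, it holds as $c\to0$ and $T\to\infty$, whatever the tie-breaking.

At state $0$ and at the absorbing states, actions do not affect transitions, and overriding changes values by at most $cH$. The losses there converge to their limiting values. In the inductive step it is therefore enough to compare limiting losses.

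*Odd states.* At $2r-1$, the human's limiting loss from continuing is at least

$$\gamma^2\big((r-1)\tau+\Delta/2\big)=\gamma\big(\gamma(r-1)+3\big)\tau .$$

This strictly exceeds her loss $\gamma(r+1)\tau$ from stopping, because $(r-1)/H<1$. She can force a stop at cost $c$. So, under any best reply to any mixed helper action, the probability that *continue* is executed tends to zero. Both losses converge to (A.4).

*Even states.* At $2r$, continuing has limiting loss $\gamma^2(r+1)\tau$ for both agents. Since $r+1<H$, we have $0<\gamma(r+1)-r<1$. Hence the helper strictly prefers to stop. The human's losses from the two actions differ by at most $\Delta/2\le1/4$, which is less than the cost of overriding. The null action is thus strictly dominant for her in the stage game. The helper stops, both in equilibrium and under either version of the algorithm. This completes the induction.

The true loss from the starting state therefore converges to

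$$\gamma k\tau=\frac{\gamma^2k\Delta}{6}\ge\frac{k\epsilon H^2}{32}.$$

The $T$-step joint optimum converges to $H$. Fixing a sufficiently small $c$ proves both assertions. □
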